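\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\kst}{\kappa_{\mathrm{st}}}
\newcommand{\kfull}{\kappa_{\mathrm{full}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On the Sparsity Cost of Data Preconditioning\\ for Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitening the data repairs the conditioning of regularized loss minimization, but it makes sparse data dense. We ask how far the condition number can be reduced if the preconditioned problem may keep only $s$ nonzeros per row. We give an asymptotically exact answer for data with $k\geq 3$ random signs per example and per feature, placed on a pattern without short cycles. Let $r=\log_{k-1}s$. Until the performance of whitening is reached, the best possible reduction is a factor $\frac{k^2}{24(k-1)^2}r^3$ for the condition number of stochastic methods, and a factor $r^2$ for that of full gradient methods. The second law is also the worst case over all data of the same sparsity. The reason is that on these data no sparse preconditioner, whatever its pattern, entries and output dimension, does better than a polynomial in the covariance matrix of degree about $r$. We also construct $d$-dimensional data with three nonzeros per example on which even $d^2/\mathrm{polylog}(d)$ nonzeros buy only factors of $O(\log^3 d)$ and $O(\log^2 d)$, however small the regularization.
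\end{abstract}

\section{Introduction}
Given examples $\x_i\in\R^d$ with labels $y_i$, consider the regularized loss minimization problem
\begin{align}\label{eqn:p}
\min_{\w\in\R^d}\ \frac1n\sum_{i=1}^n\ell(\x_i^\top\w,y_i)+\frac\lambda2\|\w\|_2^2 ,
\end{align}
where the scalar loss satisfies $0<\beta\leq\ell''\leq L$. Put
\[
\rho=\lambda/\beta,\qquad R=\max_i\|\x_i\|_2,\qquad C=\frac1n\sum_{i=1}^n\x_i\x_i^\top,\qquad H=\rho I+C.
\]
Apart from a factor that depends only on the loss, the condition number that governs methods such as SVRG~\cite{svrg} is $R^2/\rho$. Yang, Jin, Zhu and Lin~\cite{yjzl} showed that passing to the data $H^{-1/2}\x_i$ replaces $R^2/\rho$ by $\mu(\rho)\gamma(C,\rho)$. Here $\gamma(C,\rho)=\tr(H^{-1}C)$ is the numerical rank, and $\mu(\rho)=\max_i\x_i^\top H^{-1}\x_i/\gamma(C,\rho)$ is the coherence.

They also point out a drawback. The vectors $H^{-1/2}\x_i$ can be dense when the $\x_i$ are sparse, so that each iteration becomes more expensive. Leaving the data alone and whitening them are two extremes, and one may hope that a moderate number of additional nonzeros secures most of the benefit. This leads to the question: \textit{what is the smallest condition number that data preconditioning can reach with $s$ nonzeros per example?}

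We answer it for a class of sparse $\pm1$ data that we call tree-like. With $k$ nonzeros per example and per feature, the optimum is asymptotically
\begin{align}\label{eqn:law}
\gamma(C,\rho)+\frac{24(k-1)^2}{k^2}\cdot\frac{1}{(\log_{k-1}s)^3}\cdot\frac{R^2}{\rho}.
\end{align}
The first term is what whitening achieves. The second is the original condition number divided by the cube of the \emph{logarithm} of the budget. Since the cost of a stochastic step is linear in the budget, this is a very poor rate of exchange.

The contributions are the following: (i) we prove that on tree-like data every sparse preconditioner is matched by a polynomial one (Section~\ref{sec:red}); (ii) we deduce~(\ref{eqn:law}) and its counterpart for full gradient methods, and show that the latter is also the exact worst case (Section~\ref{sec:cond}); (iii) we give a bound in finite dimension that holds for arbitrarily small $\rho$ and almost up to full density (Section~\ref{sec:finite}). The results are theoretical, and no experiments are reported.

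\section{Related Work}
The sampled preconditioner of~\cite{yjzl} and the sketched preconditioner of~\cite{gos} lower the cost of computing the transformation by using a low-rank correction of the identity. They are not designed to keep the transformed examples sparse.

In numerical linear algebra, a sparse $P$ with $PP^\top\approx H^{-1}$ is called a factorized sparse approximate inverse~\cite{ky}; see~\cite{gh} for the unfactorized version. Recent work optimizes such preconditioners numerically for a given matrix~\cite{gquy,bxklx}. General guarantees come from polynomial approximation, which gives both the decay of the entries of an inverse~\cite{dms} and the Chebyshev and least squares polynomial preconditioners~\cite{jmp,saad}. Our upper bounds use this classical method. What is new is that a free choice of pattern and entries cannot improve on it, even in the leading constant.

The closest lower bounds that we know are those of Kelner, Koehler, Meka and Rohatgi~\cite{kkmr}. They construct covariances for which any preconditioner that is useful for the Lasso must contain dense vectors. Guruswami, Manohar and Mosheiff~\cite{gmm} study nearly sparse vectors in the kernel of a random sparse matrix. Montanaro and Shao~\cite{ms} show that estimating an entry of a function of a sparse matrix can take a number of classical queries exponential in the approximate degree of the function. None of these works determines the best condition number as a function of the number of nonzeros, and we are not aware of an earlier result that does so, even up to a constant factor.

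Two tools are borrowed. Brooks and Lindenstrauss~\cite{bl} used the small entries of Chebyshev polynomials of a graph of large girth to prove that its eigenvectors are not localized. We apply that estimate to the columns of a preconditioner. The data in Section~\ref{sec:finite} encode the steps of a circuit, as in the Feynman--Kitaev construction~\cite{ksv}, which was used for linear systems in~\cite{hhl} and for matrix functions in~\cite{ms}.

\section{Preliminaries}
Let $Y=n^{-1/2}(\x_1,\ldots,\x_n)^\top$, so that $C=Y^\top Y$. We write $\nnz(\cdot)$ for the number of nonzero entries and $\|\cdot\|$ for the Euclidean and spectral norms. The data are \emph{$k$-sparse} if every row and every column of $Y$ has at most $k$ nonzeros. Throughout, $k\geq3$ is fixed and $b=k-1$. The \emph{graph} of the data is the bipartite graph that joins each example to its nonzero features.

A \emph{preconditioner} is any matrix $P\in\R^{d\times D}$ of rank $d$, with $D\geq d$ arbitrary. Following~\cite{yjzl}, put $\phi(z,y)=\ell(z,y)-\frac\beta2z^2$. The substitution $\w=P\bv$ turns~(\ref{eqn:p}) into
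\begin{align}\label{eqn:np}
\min_{\bv\in\R^D}\ \frac1n\sum_{i=1}^n\phi(\bv^\top P^\top\x_i,y_i)+\frac\beta2\bv^\top P^\top HP\bv .
\end{align}
All gradients lie in the row space of $P$. On that space, $P^\top HP$ has the same eigenvalues as $H^{1/2}PP^\top H^{1/2}$.

\begin{definition}
Let $\alpha(P)$ and $\bar\alpha(P)$ be the smallest and largest eigenvalues of $H^{1/2}PP^\top H^{1/2}$. The stochastic and the full gradient condition numbers of $P$ are
\[
\kst(P)=\frac{\max_i\|P^\top\x_i\|^2}{\alpha(P)},\qquad \kfull(P)=\frac{\bar\alpha(P)}{\alpha(P)} .
\]
\end{definition}

The condition number used in~\cite{yjzl} for smooth losses is $\frac{L-\beta}{\beta}\kst(P)$. For whitening, $\kst(H^{-1/2})=\mu(\rho)\gamma(C,\rho)\leq n$ and $\kfull(H^{-1/2})=1$.

The objective in~(\ref{eqn:np}) equals $\frac1n\sum_i\ell(\bv^\top P^\top\x_i,y_i)+\frac\lambda2\|P\bv\|^2$. It is specified by the new data $YP$ and the new regularizer $P$, so we count the nonzeros of both.

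\begin{definition}
A preconditioner is \emph{$s$-sparse} if $\nnz(YP)\leq sn$ and $\nnz(P)\leq sd$. The infima of $\kst$ and $\kfull$ over $s$-sparse preconditioners are denoted by $\kst^\star(s)$ and $\kfull^\star(s)$.
\end{definition}

Only averages are constrained, so some rows and columns may be dense. The simplest way to meet the budget is to use a polynomial in $C$.

\begin{lemma}\label{lem:poly}
Let the data be $k$-sparse and let $m$ be even. Let $q$ be a polynomial of degree at most $m$ that is nonnegative on $\R$ and positive on the spectrum of $C$. Then $q(C)=PP^\top$ for a $6b^{m+1}$-sparse preconditioner $P\in\R^{d\times 2d}$.
\end{lemma}
\begin{proof}
Write $q=q_1^2+q_2^2$ with $\deg q_i\leq m/2$, and take $P=[q_1(C),\,q_2(C)]$. The nonzero entries of $q_i(C)$ and $Yq_i(C)$ join vertices at distance at most $m+1$ in the graph. A ball of radius $j$ has at most $1+k\frac{b^j-1}{b-1}\leq3b^j$ vertices.
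\end{proof}

This construction uses no information about the individual entries of $Y$ when it spends the budget. The next section shows that it is nevertheless optimal.

\section{Theory}
\subsection{Sparse Preconditioners Act Like Polynomials}\label{sec:red}

\begin{definition}
A \emph{tree-like family} is a sequence of data sets with $n=d\to\infty$ and $Y=B/(2\sqrt b)$, where $B\in\{0,\pm1\}^{d\times d}$ has exactly $k$ nonzeros in every row and column, the girth of the graph tends to infinity, and $\limsup\|Y\|\leq1$.
\end{definition}

Such families exist for every $k\geq3$. There are $k$-regular bipartite graphs of girth $\Omega(\log d)$, for instance the bipartite double covers of the graphs in~\cite{es}. Every $k$-regular bipartite graph has a signing with $\|B\|\leq2\sqrt b$~\cite{mss}. When the girth is $\Omega(\log d)$, independent random signs give $\|B\|\leq2\sqrt b+o(1)$ with probability tending to one~\cite{mop}. Repeating every example the same number of times changes neither condition number, so the results also apply with $n\gg d$.

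Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. The Kesten--McKay law~\cite{mckay}, scaled to $[-1,1]$, has density $\frac{2kb\sqrt{1-\sigma^2}}{\pi(k^2-4b\sigma^2)}$. Its orthonormal polynomials are
\begin{align}\label{eqn:psi}
\psi_0=1,\qquad \psi_j=\sqrt{b/k}\,\big(U_j-U_{j-2}/b\big)\quad(j\geq1).
\end{align}
Let $\tau$ be the law of $t=\sigma^2$. Its orthonormal polynomials are given by $p_j(\sigma^2)=\psi_{2j}(\sigma)$. We write $\|\cdot\|_\infty$ for the maximum modulus on $[0,1]$. From $|U_j|\leq j+1$ and Markov's inequality $\|f'\|_\infty\leq2(\deg f)^2\|f\|_\infty$, we have for $j\geq1$
\begin{align}\label{eqn:pj}
\|p_j\|_\infty\leq4j,\qquad\|p_j'\|_\infty\leq8j^3,\qquad|p_j(0)|=\sqrt{k/b}\geq1 .
\end{align}
The density of $\tau$ is at least $\frac{2b}{\pi k}\sqrt{1-t}$. Hence every interval $\mathcal I\subseteq[0,1]$ satisfies
\begin{align}\label{eqn:interval}
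\tau(\mathcal I)\geq|\mathcal I|^2/4 .
\end{align}

\begin{lemma}\label{lem:tree}
Fix $j\geq0$ and a polynomial $f$. In a tree-like family, the following hold for all large $d$, both for $G=Y^\top Y$ and for $G=YY^\top$:
\begin{enumerate}
\item[(i)] every entry of $p_j(G)$ has absolute value at most $b^{-j}$;
\item[(ii)] every diagonal entry of $f(G)$ equals $\int f\,d\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Let $(N_i)_{uv}$ be the sum, over the non-backtracking walks of length $i$ from $u$ to $v$, of the product of the signs along the walk. Then
\[
N_1=2\sqrt b\,J,\qquad N_2=N_1^2-kI,\qquad N_{i+1}=N_1N_i-bN_{i-1}\quad(i\geq2).
\]
Comparing with the Chebyshev recurrence gives $\psi_i(J)=N_i/\sqrt{kb^{i-1}}$ for $i\geq1$. If the girth exceeds $2i$, then $N_i$ has entries in $\{0,\pm1\}$ and zero diagonal. The diagonal blocks of $\psi_{2j}(J)$ are $p_j(YY^\top)$ and $p_j(Y^\top Y)$, which proves (i). For (ii), expand $f$ in the polynomials $p_j$.
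\end{proof}

By (ii), the spectral distribution of $C$ converges to $\tau$, and $R^2=dk/(4b)$. Put $\bar\gamma(\rho)=\int\frac{t}{t+\rho}\,d\tau$. For fixed $\rho$ and $d\to\infty$ we obtain
\[
\gamma(C,\rho)/d\to\bar\gamma(\rho),\qquad\mu(\rho)\to1,\qquad\kst(I)=(1+o(1))R^2/\rho,\qquad\kfull(I)\to1+1/\rho .
\]
These data are thus as incoherent as possible, which is the favourable case in~\cite{yjzl}.

Let $\Q_m$ be the set of polynomials $q$ of degree at most $m$ such that $(t+\rho)q(t)\geq1$ on $[0,1]$. The best that polynomials can do is described by
\[
\A_m=\inf_{q\in\Q_m}\ \max_{t\in[0,1]}(t+\rho)q(t),\qquad \E_m=\inf_{q\in\Q_m}\int t\,q(t)\,d\tau(t).
\]
Both are nonincreasing in $m$. For $\rho\leq1$ we have $\A_m\geq1$ and $\E_m\geq\bar\gamma(\rho)\geq1/8$. The key result is that these quantities bound all sparse preconditioners.

\begin{thm}\label{thm:key}
Fix a tree-like family, $s\geq2$ and $\rho\in(0,1]$. Put
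\[
\Lambda=10^5\rho^{-1}\log_2s,\qquad m=\lceil\log_b(s\Lambda^{34})\rceil .
\]
For each member of the family, let $P$ be an arbitrary preconditioner.
\begin{enumerate}
\item[(a)] If $\nnz(YP)\leq sd$ for all $d$, then $\liminf_{d}\kfull(P)\geq\A_m-8/\Lambda$.
\item[(b)] If $\nnz(P)\leq sd$ for all $d$, then $\liminf_{d}\kst(P)/d\geq\E_m-8/\Lambda$.
\end{enumerate}
\end{thm}

The proof is in Appendix B. Its starting point is that, by Lemma~\ref{lem:tree}, the spectral measure of an $s$-sparse vector is almost orthogonal to $p_j$ once $j$ is well above $\log_bs$. This holds wherever the support lies in the graph, so the measure is almost a polynomial multiple of $\tau$.

Part (a) places no restriction on $P$ itself. It therefore covers dense transformations computed offline, such as whitening followed by a rotation chosen to restore sparsity.

\subsection{Condition Number}\label{sec:cond}
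It remains to solve the two polynomial problems.

\begin{prop}\label{prop:1}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] For every $m\geq0$, we have $\A_m=\coth^2\big((m+1)\arsinh\sqrt\rho\big)$.
\item[(b)] Let $a_l=\frac{kb}{4}\big(\sum_{j=0}^l(kj+b)^2\big)^{-1}$. There are numbers $\delta_l\to0$, independent of $\rho$, such that for $\rho\leq1$
\[
\frac{a_l}{\rho}+\big(\bar\gamma(\rho)-\delta_l\big)_+\ \leq\ \E_{2l}\ \leq\ \frac{a_l}{\rho}+\bar\gamma(\rho).
\]
\end{enumerate}
For even degrees, both upper bounds are achieved by polynomials that are nonnegative on $\R$ and positive on $[0,\infty)$.
\end{prop}

Part (a) is classical. Both parts are proved in Appendix A. To state the main result, write $F\sim F'$ if $\lim_{s\to\infty}\limsup_{d\to\infty}|F/F'-1|=0$.

\begin{thm}\label{thm:main}
Consider a tree-like family. Let $\rho=\rho(s)\in(0,1]$ satisfy $\log(1/\rho)=o(\log s)$, and put $r=\log_{k-1}s$. Then
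\begin{align}
\kst^\star(s)&\sim\gamma(C,\rho)+\frac{24(k-1)^2}{k^2\,r^3}\cdot\frac{R^2}{\rho},\label{eqn:st}\\
\kfull^\star(s)&\sim\coth^2\big(r\arsinh\sqrt\rho\big).\label{eqn:full}
\end{align}
In particular, $\kfull^\star(s)\sim\kfull(I)/r^2$ if $\rho r^2\to0$.
\end{thm}
\begin{proof}
Suppose first that $m=(1+o(1))r$ as $s\to\infty$. Since $\tanh$ is increasing and concave on $[0,\infty)$, multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$. Also $a_l=(1+o(1))\frac{3b}{4kl^3}$. Proposition~\ref{prop:1}, together with monotonicity for odd $m$, gives
\[
\A_m=(1+o(1))\coth^2(r\arsinh\sqrt\rho),\qquad
\E_m=(1+o(1))\Big(\bar\gamma(\rho)+\frac{6b}{k\rho r^3}\Big).
\]
As $d=4bR^2/k$, the right-hand sides of~(\ref{eqn:st}) and~(\ref{eqn:full}) are equivalent to $d\E_m$ and $\A_m$ respectively.

For the lower bounds, apply Theorem~\ref{thm:key} to nearly optimal preconditioners. The assumption on $\rho$ gives $\log\Lambda=o(\log s)$. Hence the degree in that theorem is $(1+o(1))r$, and $8/\Lambda\to0$.

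For the upper bounds, let $m$ be the largest even integer with $6b^{m+1}\leq s$, so that $m=r-O(1)$. Take $q$ from Proposition~\ref{prop:1} and $P$ from Lemma~\ref{lem:poly}. Since $\limsup\|C\|\leq1$, as $d\to\infty$ we have
\[
\alpha(P)\geq1-o(1),\qquad\bar\alpha(P)\leq\max_{t\in[0,1]}(t+\rho)q(t)+o(1).
\]
For large $d$, Lemma~\ref{lem:tree}(ii) gives $\|P^\top\x_i\|^2=d\,\big(YY^\top q(YY^\top)\big)_{ii}=d\int tq\,d\tau$ for every $i$.
\end{proof}

For full gradient methods, no $k$-sparse data are harder than tree-like data with the same initial condition number.

\begin{cor}\label{cor:worst}
Consider arbitrary $k$-sparse data with $\kfull(I)=1+1/\rho'$, where $\rho'>0$. For every even $m$ with $6b^{m+1}\leq s$,
\[
\kfull^\star(s)\leq\coth^2\big((m+1)\arsinh\sqrt{\rho'}\big)\leq1+\frac{1}{\rho'(m+1)^2},
\qquad
\kst^\star(s)\leq n+\frac{k\,\kst(I)}{(m+1)^2}.
\]
Thus, in the regime of Theorem~\ref{thm:main}, formula~(\ref{eqn:full}) is asymptotically the worst case over all $k$-sparse data.
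\end{cor}
\begin{proof}
The matrix $H$ is a positive multiple of $\rho'I+C'$, where $C'$ is an affine function of $C$ with spectrum in $[0,1]$. Apply Proposition~\ref{prop:1}(a) with $\rho'$, and then Lemma~\ref{lem:poly}. The second inequality follows from $\coth^2=1+\sinh^{-2}$ and $\sinh((m+1)u)\geq(m+1)\sinh u$.

For the last bound, $\|P^\top\x_i\|^2\leq n\|YP\|^2\leq n\bar\alpha(P)$ gives $\kst(P)\leq n\kfull(P)$. Moreover $1/\rho'\leq\|C\|/\alpha(I)$. Finally $n\|C\|\leq kR^2$, by Cauchy--Schwarz on the support of each example.
\end{proof}

\paragraph{Remark 1:} The regime of Theorem~\ref{thm:main} contains the transition to the performance of whitening. As $\rho\to0$, the budget that is necessary and sufficient to come within a fixed factor greater than one of whitening is
\[
s=\exp\big(\Theta(\rho^{-1/3})\big)\ \text{ for }\kst,\qquad s=\exp\big(\Theta(\rho^{-1/2})\big)\ \text{ for }\kfull .
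\]
The exponents differ because $\kst$ averages over the spectrum. Degree $r$ cannot resolve singular values below $1/r$, but these make up a fraction of only about $1/r$ of the spectrum.

\paragraph{Remark 2:} For every fixed $s\geq2$ and $\rho\leq1$, Theorem~\ref{thm:key} and Proposition~\ref{prop:1} show that $\kst$ drops by a factor of at most $O(\log^3(s/\rho))$ on large tree-like data. Importance sampling does not avoid this, because the proof uses only the mean of $\|P^\top\x_i\|^2$.

\paragraph{Remark 3:} The method also settles the unfactorized problem, in which $PP^\top$ is replaced in the definition of $\kfull$ by a positive definite matrix $M$ with $\nnz(M)\leq sd$. With the normalization of Appendix B we have $\|M\|\leq\Lambda^2$. Lemma~\ref{lem:tree}(i) and Cauchy--Schwarz then give $|\tr(p_j(C)M)|\leq d\Lambda^2\sqrt s\,b^{-j}$. Steps 3 and 4 of that appendix apply with $M_0=M$, with the expansion used in case (b), and with $\sqrt s$ in place of $s$. Conversely, $q(C)$ has at most $3b^{2\deg q}$ nonzeros per row. The optimum is therefore~(\ref{eqn:full}) with $r/2$ in place of $r$.

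\subsection{Nearly Dense Preconditioners}\label{sec:finite}
Theorem~\ref{thm:main} lets the dimension grow first. In learning problems $\rho$ often decreases with the size of the data, and one may be willing to spend a budget polynomial in $d$. The same powers of the logarithm still limit the gain.

\begin{thm}\label{thm:finite}
There is an absolute constant $c>0$ such that, for infinitely many $d$, there are $3$-sparse data in $\R^d$ with the following property. For every $\rho\in(0,1]$ and every preconditioner with $\nnz(P)\leq c\,d^2/\log^6d$,
\[
\kst(P)\geq\frac{c}{\log^3d}\,\kst(I),\qquad\kfull(P)\geq\frac{c}{\log^2d}\,\kfull(I).
\]
For these data $\kst(I)=2n/\rho$ and $\kfull(I)\geq1/\rho$, so whitening reduces both condition numbers by a factor of at least $1/\rho$.
\end{thm}

The proof is in Appendix C. By Corollary~\ref{cor:worst}, the bound on $\kfull$ is tight up to a constant whenever $\rho\leq1/\log^2d$.

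\section{Conclusions}
We determined how the condition number of regularized loss minimization trades against the sparsity of the preconditioned problem on tree-like data. A budget of $s$ nonzeros per row buys a factor of order $\log^3s$ for stochastic methods and $\log^2s$ for full gradient methods. Polynomial preconditioners attain the best leading constants.

For full gradient methods the law is also the worst case. For stochastic methods we have not determined the worst case over all $k$-sparse data: Theorem~\ref{thm:main} and Corollary~\ref{cor:worst} place the exponent of $\log s$ between $2$ and $3$. The lower bounds concern problems that are transformed explicitly. They do not restrict preconditioners applied implicitly, for example through triangular solves or products of sparse factors.

\section*{Appendix A: Proof of Proposition~\ref{prop:1}}
\paragraph{Part (a).} Put $\Theta=T_{m+1}(1+2\rho)=\cosh\big(2(m+1)\arsinh\sqrt\rho\big)$. The claim is that $\A_m=\frac{\Theta+1}{\Theta-1}$.

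Suppose that $1\leq(t+\rho)q(t)\leq K$ on $[0,1]$. The polynomial $1-\frac{2}{K+1}(t+\rho)q(t)$ has degree at most $m+1$, equals $1$ at $-\rho$, and is bounded in modulus by $\frac{K-1}{K+1}$ on $[0,1]$. The extremal property of Chebyshev polynomials gives $1\leq\frac{K-1}{K+1}\Theta$, that is, $K\geq\frac{\Theta+1}{\Theta-1}$. Equality holds for
\[
q(t)=\frac{\Theta-T_{m+1}(1-2t)}{(\Theta-1)(t+\rho)}\in\Q_m .
\]
If $m$ is even, then $T_{m+1}$ is odd, and the numerator has the sign of $t+\rho$ on all of $\R$. This gives the stated positivity.

\paragraph{Part (b).} We use Gauss--Radau quadrature~\cite{gautschi} for the measure $t\,d\tau$. There are nodes $0=t_0<t_1<\dots<t_l<1$ and weights $\omega_i>0$ such that
\[
\int f(t)\,t\,d\tau=\sum_{i=0}^l\omega_if(t_i)\qquad\text{whenever }\deg f\leq2l .
\]
Taking $f=F^2$ shows that
\[
\omega_0=\min\Big\{\int F^2\,t\,d\tau:\ \deg F\leq l,\ F(0)=1\Big\},
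\]
and that the minimum is attained by $F_*(t)=\prod_{i\geq1}(1-t/t_i)$.

To evaluate $\omega_0$, expand $\sigma F(\sigma^2)=\sum_{j=0}^le_j\psi_{2j+1}(\sigma)$. Then $\int F^2t\,d\tau=\sum_je_j^2$ and $F(0)=\sum_je_j\psi_{2j+1}'(0)$. Since $U_{2j+1}'(0)=(-1)^j(2j+2)$, formula~(\ref{eqn:psi}) gives $|\psi_{2j+1}'(0)|=2(kj+b)/\sqrt{kb}$. By Cauchy--Schwarz,
\[
\omega_0=\Big(\sum_{j=0}^l\psi_{2j+1}'(0)^2\Big)^{-1}=a_l .
\]

For the upper bound, take
\[
q(t)=\frac1{t+\rho}\left(1+\frac{tF_*(t)^2}{\rho F_*(-\rho)^2}\right).
\]
The bracket vanishes at $-\rho$, is increasing on $(-\infty,0]$, and is at least $1$ on $[0,\infty)$. So $q$ is a polynomial in $\Q_{2l}$ that is nonnegative on $\R$ and positive on $[0,\infty)$. As $F_*(-\rho)\geq1$, we have $q\leq\frac1{t+\rho}+\frac{F_*^2}{\rho}$ on $[0,1]$. Hence $\int tq\,d\tau\leq\bar\gamma(\rho)+a_l/\rho$.

For the lower bound, every $q\in\Q_{2l}$ satisfies
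\[
\int tq\,d\tau=\sum_{i=0}^l\omega_iq(t_i)\geq\frac{a_l}{\rho}+\sum_{i\geq1}\frac{\omega_i}{t_i+\rho}.
\]
Fix $\varepsilon>0$, and let $\chi:[0,1]\to[0,1]$ be continuous, zero on $[0,\varepsilon]$ and one on $[2\varepsilon,1]$. The functions $\chi(t)/(t+\rho)$ with $\rho\in[0,1]$ form a compact subset of $C[0,1]$. The measures $\sum_i\omega_i\delta_{t_i}$ converge weakly to $t\,d\tau$ as $l\to\infty$, because their moments do. The convergence of the integrals is therefore uniform over this compact set. It follows that the last sum is at least $\bar\gamma(\rho)-\tau([0,2\varepsilon])-o(1)$, uniformly in $\rho\in(0,1]$. Letting $\varepsilon\to0$ completes the proof.\qed

\section*{Appendix B: Proof of Theorem~\ref{thm:key}}
Put $\eta=\Lambda^{-26}$ and $\theta=s/\eta$. Since $\Lambda\geq10^5$ and $m+1\leq\log_2s+34\log_2\Lambda+2$, we have
\begin{align}\label{eqn:par}
m+1\leq\Lambda/10,\qquad1/\rho\leq\Lambda/10^5,\qquad\theta b^{-m}\leq\Lambda^{-8}.
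\end{align}
Let $K$ be the lower limit in the statement, and pass to a subsequence along which it is a limit. The constant polynomial $1/\rho$ shows that $\A_m$ and $\E_m$ are at most $2/\rho$, so we may assume $K\leq2/\rho$. Scale $P$ so that $\alpha(P)=1$. Then $M=PP^\top$ satisfies $H^{-1}\preceq M\preceq\k\kern0ptfull(P)H^{-1}$.

\paragraph{Step 1: discarding the dense columns.} Call a column $\w$ of $P$ \emph{light} if $\nnz(Y\w)\leq\theta$ in case (a), or if $\nnz(\w)\leq\theta$ in case (b). At most $\eta d$ columns are not light. Let $M_0=\sum_{\w\text{ light}}\w\w^\top$, and define a positive measure $\nu_d$ on the spectrum of $C$ by
\[
\nu_d(f)=\frac1d\tr\big(f(C)M_0\big).
\]
The positive semidefinite matrix $H^{1/2}M_0H^{1/2}$ differs from $H^{1/2}MH^{1/2}\succeq I$ by a matrix of rank at most $\eta d$. It therefore has at most $\eta d$ eigenvalues below $1$. So it dominates $I-\Pi$ for an orthogonal projection $\Pi$ of rank at most $\eta d$. Consequently,
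\begin{align}\label{eqn:low}
\nu_d(f)\geq\frac1d\tr\big(f(C)H^{-1}\big)-\frac\eta\rho\qquad\text{whenever }0\leq f\leq1 .
\end{align}

\paragraph{Step 2: decay of the coefficients.} If $\nnz(\bu)\leq\theta$, then Lemma~\ref{lem:tree}(i) gives
\[
|\bu^\top p_j(G)\bu|\leq b^{-j}\|\bu\|_1^2\leq\theta b^{-j}\|\bu\|^2 .
\]
In case (a), take $\bu=Y\w$ and $G=YY^\top$, and use $Y^\top p_j(YY^\top)Y=Cp_j(C)$. In case (b), take $\bu=\w$ and $G=C$. Summing over the light columns gives, for each fixed $j$ and all large $d$,
\begin{align}\label{eqn:decay}
\text{(a)}\quad|\nu_d(tp_j)|\leq\theta b^{-j}\nu_d(t),\qquad\qquad\text{(b)}\quad|\nu_d(p_j)|\leq\theta b^{-j}\nu_d(1).
\end{align}

Next we bound the total mass for large $d$. In case (a), $\nu_d(t+\rho)\leq\kfull(P)\leq\Lambda$. Hence $\nu_d(t)\leq\Lambda$ and $\nu_d(1)\leq\Lambda^2$. In case (b),
\begin{align}\label{eqn:mean}
\nu_d(t)\leq\frac1d\|YP\|_F^2=\frac1d\cdot\frac1n\sum_{i=1}^n\|P^\top\x_i\|^2\leq\frac{\kst(P)}{d}\leq\Lambda .
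\end{align}
By~(\ref{eqn:pj}) and $\limsup\|C\|\leq1$, we have $|p_m(t)-p_m(0)|\leq9m^3t$ on the spectrum of $C$ for large $d$. Thus, by~(\ref{eqn:decay}) and~(\ref{eqn:par}),
\[
\nu_d(1)\leq|p_m(0)|\,\nu_d(1)\leq|\nu_d(p_m)|+9m^3\nu_d(t)\leq\tfrac12\nu_d(1)+9m^3\Lambda .
\]
This gives $\nu_d(1)\leq\Lambda^4$. In both cases, a further subsequence of $\nu_d$ converges weakly to a measure $\nu$ on $[0,1]$. It has mass at most $\Lambda^4$ and satisfies~(\ref{eqn:decay}) for every $j$.

\paragraph{Step 3: the density is nearly a polynomial.} In case (b), put $c_j=\nu(p_j)$ and $\tilde p_j=p_j$. The series $q=\sum_jc_jp_j$ converges uniformly by~(\ref{eqn:pj}) and~(\ref{eqn:decay}). The measures $q\tau$ and $\nu$ have the same moments, so $\nu=q\tau$. By~(\ref{eqn:mean}),
\begin{align}\label{eqn:costb}
\int tq\,d\tau\leq K .
\end{align}

In case (a), put $c_j=\nu(tp_j)$. The same argument gives $t\nu=Q\tau$ for the continuous function $Q=\sum_jc_jp_j$. From $M_0\preceq\kfull(P)H^{-1}$ we get $\nu\leq\frac{K}{t+\rho}\tau$. Hence $\nu$ has no atom at $0$, and $0\leq Q(t)\leq\frac{Kt}{t+\rho}$ on $[0,1]$. In particular $Q(0)=0$. Therefore $\nu=q\tau$, where
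\[
q(t)=\frac{Q(t)}{t}=\sum_jc_j\tilde p_j(t),\qquad\tilde p_j(t)=\frac{p_j(t)-p_j(0)}{t}.
\]
This series also converges uniformly, and
\begin{align}\label{eqn:costa}
(t+\rho)q(t)\leq K\qquad\text{on }[0,1].
\end{align}

In both cases $\deg\tilde p_j\leq j$, and
\[
\|\tilde p_j\|_\infty\leq8(j+1)^3,\qquad|c_j|\leq\Lambda^4\min\{4(j+1),\ \theta b^{-j}\}.
\]
Let $q_m=\sum_{j\leq m}c_j\tilde p_j$. We use $m+i+1\leq(m+1)(i+1)$, the value $\sum_{i\geq1}(i+1)^32^{-i}=51$, and~(\ref{eqn:par}). These give
\begin{align}\label{eqn:tail}
\|q-q_m\|_\infty\leq408\,\Lambda^4(m+1)^3\,\theta b^{-m}\leq\frac1\Lambda,\qquad\|q_m\|_\infty\leq32\Lambda^4(m+1)^5\leq\Lambda^9 .
\end{align}

\paragraph{Step 4: the polynomial is nearly feasible.} Pass to the limit in~(\ref{eqn:low}), and take the supremum over continuous $f$ with $0\leq f\leq1$. This yields
\begin{align}\label{eqn:deficit}
\int\Big(\frac1{t+\rho}-q(t)\Big)_+d\tau\leq\frac\eta\rho\leq10^{-5}\Lambda^{-25}.
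\end{align}
By Markov's inequality,~(\ref{eqn:par}) and~(\ref{eqn:tail}), the function $g(t)=\frac1{t+\rho}-q_m(t)$ is Lipschitz on $[0,1]$ with constant at most $\rho^{-2}+2m^2\Lambda^9\leq\Lambda^{11}$.

Suppose that $g\geq3/\Lambda$ at some point of $[0,1]$. Then $g\geq2/\Lambda$ on a subinterval of length $\Lambda^{-12}$. On that interval the integrand in~(\ref{eqn:deficit}) is at least $1/\Lambda$, by~(\ref{eqn:tail}). By~(\ref{eqn:interval}) the integral is at least $\Lambda^{-25}/4$, a contradiction.

Hence the polynomial $q_m+3/\Lambda$ belongs to $\Q_m$, and it is at most $q+4/\Lambda$ on $[0,1]$. In case (a), inequality~(\ref{eqn:costa}) now gives $\A_m\leq K+8/\Lambda$. In case (b), inequality~(\ref{eqn:costb}) gives $\E_m\leq K+4/\Lambda$.\qed

\section*{Appendix C: Proof of Theorem~\ref{thm:finite}}
Let $N=2^h$ with $h$ large, and let $W$ be the orthogonal $N\times N$ Walsh--Hadamard matrix. It factors as $W=G_h\cdots G_1$, where each $G_j$ is orthogonal and has two nonzeros in every row and column. Put $V_j=G_j\cdots G_1$ and $V_0=I$.

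We use the following special case of a theorem of Rudelson and Vershynin~\cite[Section 3]{rv}. There is an absolute constant $c_0>0$ such that, if $\Omega$ contains each index of $\{1,\ldots,N\}$ independently with probability $1/2$, then with probability at least $1/2$
\begin{align}\label{eqn:rip}
\|(W\bu)_\Omega\|\geq\tfrac12\|\bu\|\qquad\text{for all }\bu\text{ with }\nnz(\bu)\leq c_0N/h^4 .
\end{align}
For large $N$ we may therefore fix a set $\Omega$ that satisfies~(\ref{eqn:rip}) and has $|\Omega|\leq3N/4$.

Let $d=(h+1)N$ and $n=hN+|\Omega|$. For $\w=(\w_0,\ldots,\w_h)$ with $\w_j\in\R^N$, define $Y\w=\z=(\z_1,\ldots,\z_{h+1})$ by
\[
\z_j=\w_j-G_j\w_{j-1}\quad(1\leq j\leq h),\qquad\z_{h+1}=(\w_h)_\Omega .
\]
These data are $3$-sparse, with $R^2=2n$, $1\leq\|Y\|\leq2$ and $\dim\ker Y\geq N/4$. Thus $\kst(I)=2n/\rho$ and $1/\rho\leq\kfull(I)\leq5/\rho$.

Scale $P$ so that $\alpha(P)=1$, and put $Z=YP$. Call a column of $P$ light if it has at most $c_0N/h^4$ nonzeros. If $c$ is small enough, then $\nnz(P)\leq c_0N^2/(8h^4)$, so at most $N/8$ columns are not light. The vectors $\bu\in\ker Y$ orthogonal to those columns form a subspace of dimension at least $N/8$. On this subspace,
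\[
\sum_{\w\text{ light}}(\bu^\top\w)^2=\bu^\top PP^\top\bu\geq\bu^\top H^{-1}\bu=\|\bu\|^2/\rho .
\]
Summing over an orthonormal basis of the subspace gives
\begin{align}\label{eqn:mass}
\sum_{\w\text{ light}}\|\w\|^2\geq\frac{N}{8\rho}.
\end{align}

We now bound the same sum from above. Define
\[
S_j\z=\sum_{i=1}^jV_i^\top\z_i\quad(0\leq j\leq h),\qquad S_*\z=\z_{h+1}-(WS_h\z)_\Omega .
\]
Each of these maps $S$ has rank at most $N$ and satisfies $\|S\|^2\leq h+1$. Therefore
\[
\|SZ\|_F^2\leq(h+1)\min\{N\|Z\|^2,\ \|Z\|_F^2\}.
\]
For $\z=Y\w$, telescoping gives $V_j^\top\w_j=\w_0+S_j\z$, and hence $(W\w_0)_\Omega=S_*\z$. If $\w$ is light, then~(\ref{eqn:rip}) gives $\|\w_0\|\leq2\|S_*\z\|$. It follows that $\|\w_j\|^2\leq8\|S_*\z\|^2+2\|S_j\z\|^2$. Summing over $j$ and over the light columns, and using~(\ref{eqn:mass}), we obtain
\[
\frac{N}{8\rho}\leq10(h+1)^2\min\{N\|Z\|^2,\ \|Z\|_F^2\}.
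\]
Finally, $\kfull(P)\geq\|Z\|^2$, $\kst(P)\geq\|Z\|_F^2$ and $N\geq n/(h+1)$. Therefore
\[
\kfull(P)\geq\frac{1}{80(h+1)^2\rho},\qquad\kst(P)\geq\frac{n}{80(h+1)^3\rho}.
\]
Since $h+1\leq\log_2d$, the theorem follows.\qed

\end{document}
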